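# Real-Time Personalization with Transformers of Any Rank and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Li, Nemala and Visotsky showed that $k$ of $n$ items can be recommended near-optimally under a one-layer transformer in time $k^{\mu}n^{1-\gamma}$. They require queries and keys of bounded norm and of dimension $o(\log n)$, and an attention matrix of constant non-negative rank. We show that bounded norms alone suffice, and that constant ordinary rank alone suffices. In either case, after polynomial preprocessing, a user of dimension $d_v$ is served in time $O(k+d_v\log n)$. With bounded norms this extends to any constant number of layers. For one layer with bounded norms and dimension $o(\log n)$, almost-linear preprocessing gives runtime $d_vk^{\gamma}n^{1-\gamma+o(1)}$ at every rank. We also prove hardness results that delimit these guarantees.

## 1 Introduction

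Recommender systems increasingly score items with transformers, under which the reward of an item depends on what is shown beside it. Nearest-neighbor search then no longer finds the best set, yet the platform must still choose $k$ of its $n$ items without scanning them all. The best guarantee we know of is due to An, Li, Nemala and Visotsky [1]. For *simple transformers*, which have one self-attention layer, they find a near-optimal set in amortized time $O(k^{\mu(\epsilon)}n^{1-\gamma(\epsilon,k)})$.

They need three conditions at once. The query-key dimension $d_{kq}$ is $o(\log n)$. The matrix $W=\mathrm{softmax}(QK^\top)$, or an entrywise approximation of it, has constant non-negative rank. The norms of queries and keys, which enter the hidden constants, are bounded. We ask two questions.

**1. Assumptions:** Which of these conditions are needed? Theorem 1(a) (Section 3.1) shows that bounded norms suffice, whatever the rank and dimension. It also shows that constant ordinary rank suffices, whatever the norms and dimension. Low dimension alone does not suffice, by Proposition 1(a). With bounded norms, the restriction to one layer can be dropped as well (Theorem 2, Section 3.2).

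**2. Runtime:** How quickly can a user be served? After polynomial preprocessing, our runtime is linear in $k$ and logarithmic in $n$. When $d_{kq}=o(\log n)$ and norms are bounded, Theorem 1(b) needs only almost-linear preprocessing and is sub-linear for every $k\le n^{1-\Omega(1)}$. Proposition 1(b) shows that this dimension threshold is sharp.

**Literature Review:** The closest work is [1] and its earlier version [2], which treats linear rewards. We keep their division into retrieval and ranking, and their idea of grouping items by query and key. Guessing a sample of the optimum and then solving a convex program goes back to [3, 4]. Our list of guesses combines Maurey's sampling argument [5] with a perceptron-type covering argument [6], as in the product rule for entropy numbers [7]. The softmax feature map is standard; it is used, for example, to compress a given set of tokens in [8]. Our rounding adapts the walks of Beck and Fiala [9] and Larsen [10]. The low-rank algorithm combines barycentric spanners [11] with the discretization usual for sums of ratios [12]. Tabulating answers over sketches is due to Kushilevitz, Ostrovsky and Rabani [13].

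## 2 Model

We use the model of [1], in the ratio form in which it is analyzed there. Item $i\in[n]$ has a query and a key $q_i,k_i\in\mathbb R^{d_{kq}}$ and a value vector $v_i\in\mathbb R^{d_v}$. A user is a vector $u\in\mathbb R^{d_v}$. We normalize $\|v_i\|,\|u\|\le1$ in the Euclidean norm, and call $a_i=v_i^\top u\in[-1,1]$ the *value* of item $i$. Put $w_{ij}=\exp(q_i^\top k_j)$ and

$$D_i(x)=\sum_jw_{ij}x_j,\qquad N_i(x)=\sum_jw_{ij}a_jx_j,\qquad z_i(x)=\frac{N_i(x)}{D_i(x)},$$

where $z_i$ is defined for nonzero $x\ge0$. We identify sets with their indicator vectors. Given $1\le k\le n$, the task is

$$\mathrm{OPT}:=\max\ F(S)=\sum_{i\in S}f_i(z_i(S))\qquad\text{s.t.}\quad S\subseteq[n],\ |S|\le k.\tag{P}$$

Each reward function $f_i$ is non-decreasing and $L_i$-Lipschitz on $[-1,1]$, and all $n$ of them may differ. Our parameters are

$$B=\max_i\|q_i\|\cdot\max_j\|k_j\|,\qquad r=\mathrm{rank}(W)\le\mathrm{rank}_+(W),\qquad \Lambda=\max_{|S|\le k}\sum_{i\in S}L_i.$$

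**Definition 1 ($\epsilon$-Optimal Set)** *For $0<\epsilon\le1$, a feasible set $S$ is $\epsilon$-optimal if $F(S)\ge\mathrm{OPT}-\epsilon\Lambda$.*

The assumptions of [1, Theorem 2] give $L_i=O(1)$, so there our loss is $O(\epsilon k)$. The proof in [1] also incurs an additive loss of order $\epsilon k$ (their Propositions 5 and 6), although their Theorem 1 is phrased as a ratio. For general rewards such a term is to be expected. With $k=1$ and $f_i(x)=\max\{x-\theta,0\}$, any positive ratio would decide exactly whether $\max_iv_i^\top u>\theta$. Corollary 1 gives conditions under which we obtain a pure ratio.

Everything except $u$ is known during preprocessing, and all dimensions are at most polynomial in $n$. Arithmetic, elementary functions and evaluations of $f_i$ have unit cost. We suppress bit lengths in linear algebra and convex programming, and $\tilde O$ hides logarithmic factors.

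## 3 Theoretical Results

### 3.1 Fast Optimization with One Layer

We first record what cannot be achieved. The Satisfiability Hypothesis (SH) [14] asserts that there is no $\eta>0$ for which 3SAT formulas of length $L$ can be decided in time $2^{O(L^{1-\eta})}$. We avoid ETH and Gap-ETH, since a refutation of ETH was announced in 2026 (see [15]).

**Proposition 1** *Consider finding an $\epsilon$-optimal set for one user, with preprocessing counted in the runtime and $d_v=1$.*

*(a) For some constant $\epsilon>0$ this is NP-hard, even when $d_{kq}=7$.*

*(b) For every fixed $c>0$ it is W[1]-hard with parameter $B+1/\epsilon$, even when $d_{kq}\le c\log n$.*

*(c) Under SH it cannot be done in time $2^{O(\epsilon^{-C})}n^{O(\epsilon^{\eta-1})}$ for any constants $C>0$ and $0<\eta<1$, even when $B\le1$.*

The same conclusions apply to randomized algorithms under the randomized forms of the hypotheses. Our main result is the following.

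**Theorem 1** *Fix $\epsilon>0$. In each case below there is an algorithm for Problem* (P) *which, for any $k$ and any given user, returns an $\epsilon$-optimal set with probability at least $1-1/n$.*

*(a) Suppose $B=O(1)$ **or** $r=O(1)$, with $d_{kq}$ arbitrary. Preprocessing takes polynomial time, and the runtime per user is*
$$O(k+d_v\log n).$$

*(b) Suppose $B=O(1)$ and $d_{kq}=o(\log n)$, with $r$ arbitrary. Preprocessing takes time $d_vn^{1+o(1)}$, and the runtime per user is*
$$d_v\,k^{\gamma}\,n^{1-\gamma+o(1)},\qquad\gamma=\Theta(\epsilon^2),\quad 0<\gamma<1.$$

For comparison, the ranking time in [1] contains the factor $(\tau k)^{r_+^2/\epsilon}$, where $r_+$ is the non-negative rank and $\tau$ is the number of distinct reward functions. It also presupposes an explicit non-negative factorization. Our bounds do not depend on $\tau$, and no such factorization is needed.

Behind part (a) is a deterministic algorithm with runtime $n^{O(1/\epsilon)}$ for bounded $B$. By Proposition 1(c), this power of $1/\epsilon$ cannot be lowered. The table used in part (a) has size $n^{O(1/\epsilon^2)}$, and we do not know whether that exponent is necessary. Our constants are large, and we make no empirical claims.

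The lower bounds of [1, Proposition 2] do not conflict with Theorem 1. Their instances use rewards whose Lipschitz constants grow with the instance.

**Corollary 1** *(a) If each $f_i$ is positive and $\log f_i$ is $O(1)$-Lipschitz on $[-1,1]$, then Theorem 1 holds with the guarantee $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}$.*

*(b) If $B,r=O(1)$ and all $L_i\le1$, then this guarantee holds for users with $\mathrm{OPT}\ge1$, with polynomial preprocessing and runtime $(2k/\epsilon)^{O(1)}\tilde O(d_vn^{1-\Omega(\epsilon/k)})$.*

Part (a) covers exponential rewards, and logistic rewards $p_i/(1+e^{-x-b_i})$ with arbitrary prices $p_i>0$ and biases $b_i$. Part (b) uses the normalization $\mathrm{OPT}\ge1$ of [2]. It has no condition on $d_{kq}$, and its exponent of $k$ does not depend on $\epsilon$.

**Phase One: Retrieval.** Within each group of items with similar queries and keys, we retrieve the $k$ best-rewarded items whose values exceed a threshold. A search tree does this at the cost of about $k^\gamma$ nearest-neighbor searches.

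**Phase Two: Ranking.** Even when $W$ has full rank, bounded norms give a short list of vectors that approximates every possible vector of attention outputs. For each entry of the list, we solve a linear program that forces the outputs to be close to that entry, and we round its solution. For Theorem 1(a) we skip retrieval and rank offline, once for each possible short sketch of the user.

### 3.2 Fast Optimization with Several Layers

**Definition 2 (Bounded Transformer)** *Each item has an initial state $h_i^0$. Given $S\neq\emptyset$, layer $p=1,\dots,\ell$ computes*

$$h_i^p=\Phi^p\left(h_i^{p-1},\ \frac{\sum_{j\in S}\exp\big(q^p(h_i^{p-1})^\top k^p(h_j^{p-1})\big)\,v^p(h_j^{p-1})}{\sum_{j\in S}\exp\big(q^p(h_i^{p-1})^\top k^p(h_j^{p-1})\big)}\right).$$

*All the maps are $\beta$-Lipschitz and computable in polynomial time. The outputs of $q^p,k^p,v^p$ have norm at most $\beta$, and $\Phi^\ell$ maps into the unit ball of $\mathbb R^{d_v}$. The objective is $F(S)=\sum_{i\in S}f_i(u^\top h_i^\ell)$.*

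This includes residual connections and feed-forward blocks. A constant number of heads can be run one after another, with their outputs appended to the state.

**Theorem 2** *Fix $\ell$ and $\beta$. After preprocessing in time $n^{O(1/\epsilon^4)}$, an $\epsilon$-optimal set for any given user can be returned in time $O(k+d_v\epsilon^{-4}\log n)$, with probability at least $1-1/n$.*

## References

[1] L. An, A. A. Li, V. Nemala, and G. Visotsky. Real-time personalization with simple transformers. *NeurIPS Workshop MLxOR*, 2025.

[2] L. An, A. A. Li, V. Nemala, and G. Visotsky. Near-optimal real-time personalization with simple transformers. arXiv:2503.00608, 2025.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 58, 1999.

[4] S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. arXiv:1406.2296, 2014.

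[5] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[6] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

[7] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

[8] O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327, 2026.

[9] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

[10] K. G. Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. *STACS*, 2019.

[11] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.

[12] S. Mittal and A. S. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research*, 61, 2013.

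[13] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Computing*, 30, 2000.

[14] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.

[15] MIT Hardness Group, J. Brunner, E. D. Demaine, et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[16] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *TCS*, 237, 2000.

[17] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[18] M. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *TCS*, 410, 2009.

[19] I. Dinur. The PCP theorem by gap amplification. *JACM*, 54, 2007.

[20] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43, 1991.

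[21] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[22] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[23] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.

[24] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.

## A Proof of Proposition 1

Throughout, $d_v=1$, $u=1$ and $L_i=1$. Parts (a) and (b) share a construction.

**Lemma 1** *Let the vertices of a graph $H$ carry vectors with $q_i^\top k_j\ge1$ if $i,j$ are adjacent, and $q_i^\top k_j\le-1$ otherwise, including when $i=j$. For an integer $p\ge1$ put $\lambda=\ln(8p^2)$, and form an instance with budget $p+1$ from these items:*

- *each vertex $i$, with query $\lambda q_i$, key $k_i$, value $0$ and reward $f_i(x)=x$;*
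- *a hub, with value $1$ and zero query, key and reward;*
- *any number of padding items, with zero query, key, value and reward.*

*Every $\epsilon$-optimal set yields an independent set of size at least $\min\{p,\alpha(H)\}-\frac14-\epsilon(p+1)$, where $\alpha(H)$ is the independence number.*

**Proof of Lemma 1.** Take the hub and an independent set of size at most $p$. Each chosen vertex has $z_i\ge1/(1+pe^{-\lambda})\ge1-1/(8p)$. Hence $\mathrm{OPT}\ge\min\{p,\alpha(H)\}-1/8$.

Conversely, a set without the hub has reward zero. In a feasible set $S$ containing the hub, a vertex with a neighbor in $S$ has $z_i\le e^{-\lambda}$, so such vertices contribute at most $1/8$ in total. The remaining vertices are independent and contribute at most $1$ each. ∎

**Proof of Proposition 1 (a).** Maximum independent set is APX-hard in graphs of maximum degree three [16]. Let $H$ be such a graph on $[N]$. As in [17], we encode adjacency by polynomials. Put

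$$P_i(x)=1-2\prod_{j\text{ adjacent to }i}(x-j)^2.$$

Then $P_i$ equals $1$ at the neighbors of $i$ and is at most $-1$ at all other integers. Let $q_i\in\mathbb R^7$ be its coefficient vector, and let $k_j=(1,j,\dots,j^6)$. Apply Lemma 1 with $p=N$. Since $\alpha(H)\ge N/4$, we obtain a $(1-O(\epsilon)-O(1/N))$-approximation. ∎

**Proof of Proposition 1 (b).** Given an $N$-vertex graph properly colored with $t$ colors, deciding whether it has a $t$-clique is W[1]-hard in $t$ [18].

Assign to all vertices and colors unit vectors in $\mathbb R^d$, $d=O(\log N)$, whose pairwise inner products are at most $1/32$ in absolute value. Greedy search in $\{\pm d^{-1/2}\}^d$ finds them in polynomial time, because by Hoeffding's inequality each choice excludes at most a $2e^{-d/2048}$ fraction of the candidates.

For an edge $i$, let $\xi_i$ be the sum of the vectors of its endpoints, and let $\chi_i$ be the sum of the vectors of their colors. Put

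$$q_i=4(\chi_i,-\xi_i,-\tfrac12),\qquad k_i=(\chi_i,\xi_i,1).$$

Up to an error of at most $8/32$, the number $q_i^\top k_j/4$ equals

$$\#\{\text{colors shared by }i,j\}-\#\{\text{endpoints shared by }i,j\}-\tfrac12.$$

Thus Lemma 1 applies to the graph $H$ on the edges in which $i,j$ are adjacent when they share more colors than endpoints. A set of edges is independent in $H$ exactly when it touches at most one vertex of each color. So a $t$-clique exists if and only if $\alpha(H)\ge p:=\binom t2$.

Taking $\epsilon=1/(2p+2)$ in Lemma 1 decides this. We have $B=O(\log t)$, and polynomially many padding items ensure $d_{kq}\le c\log n$. ∎

**Proof of Proposition 1 (c).** The quasi-linear PCP of [19] and the linear-size reductions of [20] give constants $\Delta,\xi>0$ with the following property. A 3SAT formula of length $L$ maps in polynomial time to a loopless multigraph with $N=\tilde O(L)$ vertices and maximum degree at most $\Delta$, such that estimating its maximum cut within $\xi N$ decides satisfiability.

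Let $A$ be the adjacency matrix, so $\|A\|\le\Delta$, and let

$$\nu=\min_{x\in\{\pm1\}^N}\frac{x^\top Ax}{\Delta N}\in[-1,0].$$

The maximum cut is $|E|/2-\nu\Delta N/4$. It therefore suffices to estimate $\nu$ within a small constant.

**Construction.** Split the vertices into $t$ blocks of size $\ell=N/t$, adding isolated vertices if needed. Fix a small constant $\beta\le1/225$. Set $k=2t$ and $f_i(x)=2+x$ for all items.

There are $t$ *anchors*, each with value $1$ and zero query and key. For each block $b$ and each vector $x_i$ that is $\pm1$ on that block and zero elsewhere, there is an item $i$ with value $0$ and

$$q_i=\beta\Big(2\mathbf e_b,\ \frac{Ax_i}{\Delta\sqrt\ell}\Big),\qquad k_i=\Big(2\mathbf e_b,\ \frac{x_i}{\sqrt\ell}\Big),$$

where $\mathbf e_b\in\mathbb R^t$ is a standard basis vector. Then $B\le5\beta$. Write $q_i^\top k_j=\beta\sigma_{ij}$, so that $|\sigma_{ij}|\le5$.

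**Objective.** Let $S$ have $s\ge1$ items, of which $t'$ are anchors and $n_b$ come from block $b$. Put $Z=\sum_bn_b^2$, and let $y$ be the sum of the vectors $x_i$ in $S$. The sum of the vectors $|x_i|$ has squared norm $\ell Z$. Hence, with $\rho_i=\sum_{j\in S}|\sigma_{ij}|$,

$$\sum_{i\in S}\rho_i\le5Z,\qquad\Sigma:=\sum_{i,j\in S}\sigma_{ij}=4Z+\frac{y^\top Ay}{\Delta\ell}\ge3Z.$$

We have $z_i(S)=t'/(s+E_i)$, where $E_i=\sum_{j\in S}(e^{\beta\sigma_{ij}}-1)$. Moreover $|E_i-\beta\sum_{j\in S}\sigma_{ij}|\le5\beta^2\rho_i$ and $|E_i|\le2\beta\rho_i\le10\beta s$. In the identity

$$\frac1{s+E_i}=\frac1s-\frac{E_i}{s^2}+\frac{E_i^2}{s^2(s+E_i)},$$

the last term is therefore between $0$ and $40\beta^2\rho_i/s^2$. Summing over $i\in S$ gives, for some $|\vartheta|\le1$,

$$F(S)=2s+t'-\frac{\beta t'}{s^2}\,(\Sigma+225\,\vartheta\beta Z).\tag{1}$$

The bracket is non-negative. So $F(S)\le5t-1$ unless $s=2t$ and $t'=t$.

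In that remaining case $\sum_bn_b=t$, and $Z=t+X$ with $X=\sum_b(n_b-1)^2$. Write $y=y'+y''$, where $y'$ is $y$ clipped to $[-1,1]^N$. Since $A$ has zero diagonal, its quadratic form is multilinear, and so $y'^\top Ay'\ge\nu\Delta N$. Both $\|y''\|_1$ and $\|y''\|_2^2$ are at most $\ell X$. Therefore $y^\top Ay\ge\nu\Delta N-3\Delta\ell X$, and

$$\Sigma-225\beta Z\ge(4+\nu-225\beta)t.$$

On the other hand, choosing the anchors and the $t$ blocks of a minimizer gives $\Sigma=(4+\nu)t$ and $Z=t$. By (1),

$$\Big|\mathrm{OPT}-5t+\tfrac\beta4(4+\nu)\Big|\le\tfrac{225}4\beta^2.$$

With $\epsilon=\beta^2/(2t)$, an $\epsilon$-optimal set thus determines $\nu$ within $229\beta$.

**Runtime.** Take $t=\lceil N^\alpha\rceil$ with $\alpha=1/(2C+2)$. Then $\log n=O(N^{1-\alpha})$. The assumed algorithm decides the formula in time $2^{O(N^{\alpha C}+N^{1-\alpha\eta})}$, contradicting SH. ∎

## B Proof of Theorem 1

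We prove the following quantitative version. Put $\kappa=e^{2B}$ and $\delta=1/\lceil10/\epsilon\rceil$.

**Theorem 3** *(a) Given the values $a\in[-1,1]^n$, an $\epsilon$-optimal set can be found deterministically in time*
$$\mathcal T=\min\{n^{O(\kappa/\epsilon)},\ (n/\epsilon)^{O(r)}\}.$$
*After preprocessing in time $n^{O(1/\epsilon^2)}\mathcal T$, a user can be served in time $O(k+d_v\epsilon^{-2}\log n)$.*

*(b) Fix $\epsilon$, and put $T=(2+6B/\delta)^{2d_{kq}}$ and $\gamma=\delta^2/(6+\delta)^2$. After preprocessing in time $d_vn^{1+o(1)}+O(nTd_{kq})$, a user can be served in time*
$$d_v(kT)^\gamma n^{1-\gamma+o(1)}+\tilde O(k)\,(T/\delta)^{O(\kappa/\epsilon)}.$$

*(c) Suppose $B,r=O(1)$, and let $\epsilon$ be arbitrary. After preprocessing in time $\mathrm{poly}(n,1/\epsilon)$, a user can be served in time $(k/\delta)^{O(r^2)}\tilde O(d_vn^{1-\Omega(\epsilon)})$.*

*For each user, the set served is $\epsilon$-optimal with probability at least $1-1/n$.*

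Theorem 1 follows, since in its part (b) we have $T=n^{o(1)}$ and $k\le k^\gamma n^{1-\gamma}$.

We make two normalizations, neither of which changes $z_i$. We rescale $Q$ and $K$ inversely so that $\|q_i\|^2,\|k_j\|^2\le B$; if $B=0$ we set both to zero. We also multiply all weights by $e^{-B}$, so that $1/\kappa\le w_{ij}\le1$.

**Lemma 2** *If every value, or every logit $q_i^\top k_j$, changes by at most $\eta$, then $F(S)$ changes by at most $\eta\Lambda$ for each feasible $S$. Moreover, for nonzero $x,y\ge0$,*

$$|z_i(y)-z_i(x)|\le\frac{|N_i(y-x)|+|D_i(y-x)|}{D_i(x)}.\tag{2}$$

**Proof of Lemma 2.** The output $z_i$ is a convex combination of the values, which proves the claim for values. Along a linear path between two vectors of logits, the derivative of $z_i$ is the covariance, under the attention weights, of the value and the change in logit. This is at most $\eta$ in absolute value. Finally, (2) follows from $(z_i(y)-z_i(x))D_i(x)=N_i(y-x)-z_i(y)D_i(y-x)$. ∎

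### B.1 Phase One (Retrieval)

A *$\delta$-partition* divides the items into cells, each with a representative item. We require that replacing every query and key by those of its representative changes each logit by at most $\delta$.

Such a partition comes from a greedily chosen maximal separated set, whose size is bounded by the usual volume argument. We use two versions.

- The points $(q_i,k_i)$ have norm at most $\sqrt{2B}$. Separation $\delta/(2\sqrt B)$ gives at most $(1+6B/\delta)^{2d_{kq}}$ cells, in time $O(nd_{kq})$ per cell.
- The points $(w_{i\cdot},w_{\cdot i})$ lie in the $\ell_\infty$ unit ball of a subspace of dimension at most $2r$. Separation $\delta/(2\kappa)$ changes weights by at most $\delta/\kappa$, hence logits by at most $\delta$. It gives at most $(1+4\kappa/\delta)^{2r}$ cells, in polynomial time.

Let $\Gamma=\{-1,-1+\delta,\dots,1-\delta\}$. Given a set of items and $\theta\in\Gamma$, a *threshold search* takes $u$ and returns either nothing or a *witness*, meaning an item of the set with $a_i\ge\theta-\delta$. It *fails* if it returns nothing although some item of the set has $a_i\ge\theta$.

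**Proposition 2 (Phase One)** *Suppose we have a $\delta$-partition with at most $T$ cells. Suppose also that threshold search on $m\le n$ items takes time $\omega m^{1-\gamma}$ and fails with probability at most $\delta^2/(8n^2)$. Then in time $O(\omega\delta^{-2}(kT)^\gamma n^{1-\gamma}\log n)$ we can retrieve a set $I$ with $|I|\le4kT/\delta^2$ such that, with probability at least $1-1/n$,*

$$\max_{S\subseteq I,\ |S|\le k}F(S)\ge\mathrm{OPT}-5\delta\Lambda.$$

*Preprocessing builds threshold searches on sets of total size $O(\delta^{-2}n\log n)$.*

**Proof of Proposition 2.** For every cell $C$ and every $\zeta,\theta\in\Gamma$, sort $C$ by decreasing $f_i(\zeta)$. Build a balanced binary tree on this list, with a search for threshold $\theta$ at every node. There are at most $8n/\delta^2$ nodes in all, so with probability at least $1-1/n$ no search fails.

Given $u$, traverse each tree depth-first from left to right. A node runs its search unless it has inherited a witness. If it then has no witness, its subtree is skipped. Otherwise a leaf reports its item, and an internal node passes its witness to the child containing it and visits both children. Stop after $k$ reports. Let $I(C,\zeta,\theta)$ be the set reported, and let $I$ be the union of these sets.

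**Runtime.** Every visited node with a witness has a reported descendant. So at most $2k$ nodes are visited at each depth of each tree. For fixed $\zeta$, $\theta$ and depth, the at most $2kT$ visited nodes hold disjoint sets of items. By Hölder's inequality their searches cost at most $\omega(2kT)^\gamma n^{1-\gamma}$. Summing gives the stated runtime.

**Performance.** Let $\bar F$ and $\bar z$ be computed with the representatives' queries and keys. Let $S^*$ be optimal; we may assume it is non-empty. For $i\in S^*$, obtain $\zeta_i$ and $\theta_i$ by rounding $\bar z_i(S^*)$ and $a_i$ down to $\Gamma$.

Set $\pi(i)=i$ for $i\in S^*\cap I$. Any other $i\in S^*$, say in cell $C$, went unreported although $a_i\ge\theta_i$. Hence $I(C,\zeta_i,\theta_i)$ consists of $k$ items that precede $i$. Each such item $j$ satisfies $f_j(\zeta_i)\ge f_i(\zeta_i)$ and $a_j\ge a_i-2\delta$. Fewer than $k$ items have been used so far, so we can let $\pi(i)$ be an unused one.

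Put $S'=\pi(S^*)$. Since $\pi$ preserves cells, $\bar z_{\pi(i)}(S')\ge\bar z_i(S^*)-2\delta\ge\zeta_i-2\delta$. Therefore

$$f_{\pi(i)}(\bar z_{\pi(i)}(S'))\ge f_{\pi(i)}(\zeta_i)-2\delta L_{\pi(i)}\ge f_i(\bar z_i(S^*))-\delta L_i-2\delta L_{\pi(i)}.$$

Summing gives $\bar F(S')\ge\bar F(S^*)-3\delta\Lambda$. Two applications of Lemma 2 finish the proof. ∎

### B.2 Phase Two (Ranking)

We now have $m$ items with known values. Replacing $k$ by $\min\{k,m\}$, we may assume $k\le m$. Restricting to a subset of the items cannot increase $\Lambda$, $B$ or $r$.

**Proposition 3 (Bounded Norms)** *Suppose the items are divided into $M$ classes, within each of which the query, key and value are constant. Then an $\epsilon$-optimal set can be found in time $\tilde O(m)(2M)^{O(\kappa/\epsilon)}+O(M^2d_{kq})$.*

**Proposition 4 (Bounded Rank)** *Given the weights, an $\epsilon$-optimal set can be found in time $(2m/\epsilon)^{O(r)}$, whatever the value of $B$.*

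Proposition 3 takes three steps: listing the possible outputs (B.3), rounding (B.4), and linear programming (B.5). Proposition 4 is proved in B.6.

### B.3 Step 1: Enumeration of Attention Outputs

On the ball $\|x\|^2\le B$ define

$$\varphi(x)=e^{-B/2}\bigoplus_{p\ge0}\frac{x^{\otimes p}}{\sqrt{p!}}.\tag{3}$$

Then $\langle\varphi(x),\varphi(y)\rangle=e^{x^\top y-B}$. In particular $\|\varphi(x)\|\le1$ and $w_{ij}=\langle\varphi(q_i),\varphi(k_j)\rangle$. Only $2M$ such vectors occur, so factoring their Gram matrix represents them in $\mathbb R^{2M}$.

**Lemma 3** *For each integer $t\ge1$ we can list at most $(4M+1)^{4t}$ vectors $\hat z\in[-1,1]^m$, each constant on classes, such that every nonzero $x\ge0$ has a listed $\hat z$ with $\max_i|z_i(x)-\hat z_i|\le4\kappa/t$.*

**Proof of Lemma 3.** Let $\Xi$ consist of $0$ and all vectors $\pm\varphi(q_i)$ and $\pm\varphi(k_i)$. Let $Y$ be the set of vectors $\frac1t(\xi_1+\dots+\xi_{2t})$ with each $\xi_l\in\Xi$. We claim that every $y\in\mathrm{conv}\,\Xi$ has some $\hat y\in Y$ with

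$$|\langle\xi,y-\hat y\rangle|\le1/t\qquad\text{for all }\xi\in\Xi.$$

Write $y$ as the mean of a distribution on $\Xi$. The average of $t$ independent samples has expected squared distance at most $1/t$ from $y$. Start with an average $\hat y$ attaining this bound. While some $\xi\in\Xi$ has $\langle\xi,y-\hat y\rangle>1/t$, add $\xi/t$ to $\hat y$. Each addition lowers $\|y-\hat y\|^2$ by more than $2/t^2-1/t^2=1/t^2$, so there are at most $t$ additions. Since $\Xi$ is symmetric and contains $0$, the claim follows.

For each pair $\hat y,\hat y'\in Y$, put $\hat D_i=\langle\varphi(q_i),\hat y\rangle$ and $\hat N_i=\langle\varphi(q_i),\hat y'\rangle$. List the vector whose entry $\hat z_i$ is the least minimizer of $|\hat N_i-z\hat D_i|$ over $z\in[-1,1]$.

Given $x$, scale it to have sum one. Apply the claim to $\sum_jx_j\varphi(k_j)$ and to $\sum_jx_ja_j\varphi(k_j)$. For the resulting pair, $\hat N_i-z\hat D_i$ is within $2/t$ of $N_i(x)-zD_i(x)$ for every $z\in[-1,1]$. The latter vanishes at $z=z_i(x)$, so $|N_i(x)-\hat z_iD_i(x)|\le4/t$. Now divide by $D_i(x)\ge1/\kappa$. ∎

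### B.4 Step 2: Rounding

Independent rounding of a vector of mass $s$ can perturb $D_i$ and $N_i$ by order $\sqrt s$, which would lead to the exponent $1/\epsilon^2$. The next lemma makes the error constant on average over the items that are selected. We write $c(S)=\sum_{i\in S}c_i$.

**Lemma 4** *Let $\Psi$ be a matrix whose $m$ columns have norm at most $1$. Let $G_1,\dots,G_m$ be positive semidefinite with $\operatorname{tr}G_i\le L_i$. Let $c\in\mathbb R^m$, and let $x\in[0,1]^m$ have sum $s\le k$. Then we can find a set $S$ with*

$$\lfloor s\rfloor\le|S|\le\lceil s\rceil,\qquad c(S)\ge c^\top x,\qquad\sum_{i\in S}g^\top G_ig\le196\Lambda,$$

*where $g=\Psi(\mathbf 1_S-x)$.*

**Proof of Lemma 4.** We move a point $y$, starting from $x$ and never changing an integral coordinate. At any moment let $A$ be its set of fractional coordinates, and put

$$p=|A|,\qquad l=\lfloor p/3\rfloor,\qquad g=\Psi(y-x),\qquad G=\sum_{i:\,y_i>0}G_i,\qquad U=\sum_jy_j(1-y_j).$$

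We write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, taken to be zero beyond the dimension.

**One step.** While $p\ge10$, choose a unit vector $h$ supported on $A$ such that:

1. $\sum_jh_j=0$, $c^\top h=0$ and $g^\top G\Psi h=0$;
2. $h$ is orthogonal to the top $l$ eigenvectors of $\Psi_A^\top\Psi_A$;
3. $\Psi h$ is orthogonal to the top $l$ eigenvectors of $G$.

These are at most $2l+3<p$ homogeneous linear conditions, so $h$ exists. Choose its sign so that $\sum_j(1-2y_j)h_j\le0$. Move to $y+\theta h$, with $\theta>0$ as large as the cube allows. At least one more coordinate becomes integral, and $U$ falls by at least $\theta^2$.

By condition 2, $\|\Psi h\|^2\le p/(l+1)\le3$. By conditions 1 and 3, the potential $g^\top Gg$ therefore rises by at most

$$3\,\lambda_{l+1}(G)\,\theta^2.$$

Removing from $G$ the items whose coordinates have reached zero can only lower it.

**Steps with $p>k$.** The support of $y$ has between $k$ and $2p$ elements. Hence $\operatorname{tr}G\le2p\Lambda/k$ and $\lambda_{l+1}(G)\le6\Lambda/k$. Initially $U\le k$, so $\sum\theta^2\le k$. These steps add at most $18\Lambda$ to the potential.

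**Steps with $p\le k$.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$ at the first such step. The support then has at most $2k$ elements, so $\sum_j\lambda_j\le2\Lambda$. Afterwards $G$ only decreases in the semidefinite order, so $\lambda_j(G)\le\lambda_j$.

Once $l+1\le j$ we have $p<3j$, and hence $U\le3j/4$. Thus the steps with $l+1\le j$ have $\sum\theta^2\le3j/4$. Writing $\lambda_{l+1}=\sum_{j\ge l+1}(\lambda_j-\lambda_{j+1})$, we see that the steps with $p\le k$ add at most

$$3\sum_j(\lambda_j-\lambda_{j+1})\frac{3j}4=\frac94\sum_j\lambda_j\le4.5\Lambda.$$

**Last coordinates.** At most nine fractional coordinates remain. Let them vary in $[0,1]$ subject to $\lfloor s\rfloor\le\sum_jy_j\le\lceil s\rceil$. This polytope has integral vertices and contains the current point. Some vertex $\mathbf 1_S$ therefore has $c(S)\ge c^\top y=c^\top x$.

Moving to it changes $g$ by a vector of norm at most $9$. The set $S$ lies in the previous support and has at most $k$ elements. By the triangle inequality,

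$$\Big(\sum_{i\in S}g^\top G_ig\Big)^{1/2}\le\sqrt{22.5\Lambda}+9\sqrt\Lambda\le14\sqrt\Lambda.\qquad∎$$

### B.5 Step 3: Linear Programming

**Proof of Proposition 3.** Put $t=\lceil48\kappa/\epsilon\rceil$ and $\eta=4\kappa/t$. We generate two kinds of candidates and return the best.

First, enumerate all attainable vectors of class counts with total at most $\min\{t,k\}$. There are at most $(M+1)^t$. The counts determine every $z_i$, so sorting each class finds the best set with those counts. This finds an optimum whenever one has at most $t$ items.

Second, for each $\hat z$ from Lemma 3, put $c_i=f_i(\hat z_i)$ and solve

$$\begin{aligned}\max\quad&c^\top x\\ \text{s.t.}\quad&|N_i(x)-\hat z_iD_i(x)|\le\eta D_i(x)\quad\text{for all }i,\\&t\le\textstyle\sum_jx_j\le k,\qquad x\in[0,1]^m.\end{aligned}\tag{LP}$$

If (LP) is feasible, round an optimal $x$ to a set $S$ by Lemma 4. Here the $j$-th column of $\Psi$ is $(\varphi(k_j),a_j\varphi(k_j))/\sqrt2$, and $G_i$ is block diagonal with two blocks equal to $\frac{L_i}2\varphi(q_i)\varphi(q_i)^\top$.

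**Performance.** Suppose an optimal set $S^*$ has more than $t$ items. The first constraint of (LP) says $|z_i(x)-\hat z_i|\le\eta$, so by Lemma 3 the set $S^*$ is feasible for some $\hat z$. For this $\hat z$,

$$c(S)\ge c^\top x\ge c(S^*)\ge\mathrm{OPT}-\eta\Lambda.$$

With $h=\mathbf 1_S-x$ we have $g^\top G_ig=\frac{L_i}4\big(D_i(h)^2+N_i(h)^2\big)$. Also $D_i(x)\ge t/\kappa$. Inequality (2), Cauchy–Schwarz and Lemma 4 give

$$\sum_{i\in S}L_i|z_i(S)-z_i(x)|\le\frac\kappa t\sum_{i\in S}L_i\big(|D_i(h)|+|N_i(h)|\big)\le\frac\kappa t\sqrt{\Lambda\cdot8\cdot196\Lambda}\le\frac{40\kappa\Lambda}t.$$

Hence

$$F(S)\ge c(S)-\eta\Lambda-\frac{40\kappa\Lambda}t\ge\mathrm{OPT}-\frac{48\kappa\Lambda}t\ge\mathrm{OPT}-\epsilon\Lambda.$$

**Runtime.** Apart from the bounds $0\le x_i\le1$, the constraints of (LP) involve only the $M$ class totals. For given totals it is best to fill each class in decreasing order of $c_i$. Each class thus contributes a concave piecewise-linear function of its total.

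Use one variable for each total and one for each contribution. This gives a program with $2M$ variables and $O(m)$ constraints, which the ellipsoid method [21] solves in time $\tilde O(m)\,\mathrm{poly}(M)$. The resulting $x$ has at most $M$ fractional coordinates, so rounding takes at most $M$ steps on matrices of order $O(M)$. Multiplying by the length of the list proves the bound. ∎

### B.6 Ranking under Bounded Rank

**Proof of Proposition 4.** The empty set is one candidate. Suppose an optimal set $S^*$ is non-empty, and put $\eta=\epsilon/(6r)$.

The normalized rows $w_{i\cdot}/D_i(S^*)$ span a space of dimension $r$. Let $R$ index $r$ of them that span the largest volume. By Cramer's rule, every normalized row is a combination of these with coefficients in $[-1,1]$.

Guess $R$, and guess $m_b=\max_{j\in S^*}w_{bj}$ for each $b\in R$. There are at most $m^{2r}$ guesses. Delete every item $j$ with $w_{bj}>m_b$ for some $b\in R$. Give each remaining item the *signature*

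$$\Big(\Big\lfloor\frac{k\,w_{bj}}{\eta m_b}\Big\rfloor,\ \Big\lfloor\frac{k\,w_{bj}a_j}{\eta m_b}\Big\rfloor\Big)_{b\in R},$$

and give a set the sum of the signatures of its items. Feasible sets have $(k/\eta)^{O(r)}$ possible signatures. Dynamic programming over items, cardinalities and signatures maximizes any linear objective over the non-empty feasible sets with a prescribed signature.

For each attainable signature, find one such set $S_0$ and put $c_i=f_i(z_i(S_0))$. Then take as a candidate the set $S$ with that signature which maximizes $c(S)$. Return the best candidate. The total time is $(2m/\epsilon)^{O(r)}$.

Consider the correct guess, and any non-empty feasible $S'$ with the signature of $S^*$. Put $h=\mathbf 1_{S'}-\mathbf 1_{S^*}$. For $b\in R$, both $|D_b(h)|$ and $|N_b(h)|$ are at most $\eta m_b\le\eta D_b(S^*)$. By the choice of $R$, both $|D_i(h)|$ and $|N_i(h)|$ are then at most $r\eta D_i(S^*)$ for every $i$. So (2) gives $|z_i(S')-z_i(S^*)|\le2r\eta$. Applying this to $S_0$ and to $S$,

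$$F(S)\ge c(S)-4r\eta\Lambda\ge c(S^*)-4r\eta\Lambda\ge\mathrm{OPT}-6r\eta\Lambda.\qquad∎$$

This algorithm reads only the weights. It can therefore be run on any given positive low-rank matrix $W'$ with $|\log(W_{ij}/W'_{ij})|\le\xi$, at an extra loss of $2\xi\Lambda$ by Lemma 2.

### B.7 Completing the Proof

For $v$ and $u$ in the unit ball, define the unit vectors

$$\tilde v=\tfrac1{\sqrt2}\big(v,\sqrt{2-\|v\|^2},0\big),\qquad\tilde u=\tfrac1{\sqrt2}\big(u,0,\sqrt{2-\|u\|^2}\big).$$

Then $\|\tilde v-\tilde u\|^2=2-v^\top u$. A random hyperplane through the origin separates them with probability $\arccos(v^\top u/2)/\pi$ [22].

**Lemma 5** *Let $y_1,\dots,y_m$, with $m\ge n$, lie in the unit ball of $\mathbb R^{d_v}$. There is a random sketch of $u$ with $b=O(\delta^{-2}\log m)$ bits, computable in time $O(bd_v)$, which determines estimates $\hat a_j\in[-1,1]$. For each $u$, with probability at least $1-1/n$, we have $|\hat a_j-y_j^\top u|\le\delta$ for all $j$.*

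**Proof of Lemma 5.** Record the side of $\tilde u$ for $b$ independent hyperplanes. This determines the fraction $\hat p_j$ of them that separate $\tilde u$ from $\tilde y_j$. By Hoeffding's inequality and a union bound, with the stated probability every $\hat p_j$ is within $\delta/(2\pi)$ of its mean. Let $\hat a_j$ be $2\cos(\pi\hat p_j)$ clipped to $[-1,1]$. ∎

**Proof of Theorem 3 (a).** The first statement is Proposition 3 with $M=m=n$, together with Proposition 4.

For the second, apply Lemma 5 to $v_1,\dots,v_n$. For each of the $n^{O(1/\epsilon^2)}$ possible sketches, store a $\delta$-optimal set for the estimated values. When a user arrives, compute the sketch and read off the stored set. By Lemma 2 it is $3\delta$-optimal whenever the estimates are accurate. ∎

**Proof of Theorem 3 (b).** For fixed $c>1$, Christiani [23] gives a data structure on $m$ points of Euclidean $\mathbb R^d$, built for a given radius $R$ in time $dm^{1+o(1)}$. If some point lies within distance $R$ of the query, then with constant probability it returns a point within distance $cR$, in time $dm^{4c^2/(c^2+1)^2+o(1)}$.

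Apply it to the vectors $\tilde v_i$ with $R^2=2-\theta$ and $c^2=1+\delta/3$. Then $c^2R^2\le2-\theta+\delta$ and $4c^2/(c^2+1)^2=1-\gamma$. Checking the returned item and using $O(\log n)$ independent copies gives a threshold search with $\omega=d_vn^{o(1)}$.

Run Proposition 2 with the first partition of B.1. On $I$, replace queries and keys by those of the representatives, and round values down to $\Gamma$. This leaves at most $2T/\delta$ classes and changes $F$ by at most $2\delta\Lambda$. Now run Proposition 3 with accuracy $\delta$. The total loss is at most $(5+4+1)\delta\Lambda\le\epsilon\Lambda$, and the two propositions give the two terms of the runtime. ∎

**Proof of Theorem 3 (c).** Suppose near pairs collide under a random hash with probability at least $p_1$, and far pairs with probability at most $p_2<p_1$, both bounded away from $0$ and $1$. Then [24] gives near-neighbor search on $m$ points with polynomial preprocessing and $\tilde O(m^{\ln p_1/\ln p_2})$ hash and distance evaluations per query.

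For random hyperplanes and the thresholds $\theta$ and $\theta-\delta$, we have $p_1,p_2\in[1/4,2/3]$ and $p_1-p_2\ge\delta/(2\pi)$. This gives a threshold search with $\omega=\tilde O(d_v)$ and $\gamma=\Omega(\delta)$, uniformly in $\delta$.

Store all weights offline, and run Proposition 2 with the second partition of B.1. Then $|I|\le k\delta^{-O(r)}$. Proposition 4 on $I$, with accuracy $\delta$, takes time $(k/\delta)^{O(r^2)}$. The total loss is at most $6\delta\Lambda$. ∎

**Proof of Corollary 1.** (a) If every $\log f_i$ is $\lambda$-Lipschitz, we may take $L_i=\lambda f_i(1)\le\lambda e^{2\lambda}f_i(-1)$. The $k$ items with the largest $L_i$ then show that $\Lambda\le\lambda e^{2\lambda}\mathrm{OPT}$. It remains to rescale $\epsilon$ by a constant.

(b) Here $\Lambda\le k\le k\,\mathrm{OPT}$. Apply Theorem 3(c) with accuracy $\epsilon/k$. ∎

## C Proof of Theorem 2

Constants in this section depend only on $\ell$ and $\beta$. For a probability vector $\mu$ on $[n]$, define $h_i^p(\mu)$ for every item $i$ by the recursion of Definition 2, summing over all $j$ with weights $\mu_j$. The states for a set $S$ are those of the uniform distribution $\mu_S$ on it.

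Let $\varphi$ be the map (3) with $B=\beta^2$. Its derivative at $x$ in direction $y$ has squared norm $e^{\|x\|^2-B}(\|y\|^2+(x^\top y)^2)$, so it is Lipschitz on the ball of radius $\beta$. With $c_0=(\ell(1+\beta^2))^{-1/2}$, put

$$\psi_j(\mu)=c_0\bigoplus_{p=1}^{\ell}\varphi\big(k^p(h_j^{p-1}(\mu))\big)\otimes\big(1,\,v^p(h_j^{p-1}(\mu))\big),\qquad\Delta_\mu(\nu)=\Big\|\sum_j(\nu_j-\mu_j)\psi_j(\mu)\Big\|.$$

The vectors $\psi_j(\mu)$ have norm at most $1$, and their Gram matrix is computable in polynomial time.

**Lemma 6** *There is a constant $C$ such that, for all $\mu$ and $\nu$,*

$$\max_{i,p}\|h_i^p(\nu)-h_i^p(\mu)\|\le C\Delta_\mu(\nu)\qquad\text{and}\qquad\Delta_\nu(\mu)\le C\Delta_\mu(\nu).$$

**Proof of Lemma 6.** Let $E_p=\max_i\|h_i^p(\nu)-h_i^p(\mu)\|$, so $E_0=0$. Consider the denominator and numerator of item $i$ in layer $p$, and pass from $\mu$ to $\nu$ in two moves.

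First change only the weights. The change in this pair is $e^B/c_0$ times the contraction of the $p$-th block of $\sum_j(\nu_j-\mu_j)\psi_j(\mu)$ with $\varphi(q^p(h_i^{p-1}(\mu)))$. It is therefore $O(\Delta_\mu(\nu))$.

Next change the states. Each summand is a Lipschitz function of two states, and the weights sum to one, so this change is $O(E_{p-1})$.

Denominators are at least $e^{-B}$ and numerators are bounded. Hence $E_p=O(E_{p-1}+\Delta_\mu(\nu))$, which proves the first inequality. The second follows from the first and

$$\Delta_\nu(\mu)\le\Delta_\mu(\nu)+2\max_j\|\psi_j(\nu)-\psi_j(\mu)\|.\qquad∎$$

**Proof of Theorem 2.** Let $\delta$ be a small constant multiple of $\epsilon$, and put $t=\lceil\delta^{-2}\rceil$. Let $\mathcal M$ be the set of empirical distributions of non-empty multisets of at most $t$ items.

Apply Lemma 5 to the $n^{O(t)}$ vectors $h_i^\ell(\mu)$ with $i\in[n]$ and $\mu\in\mathcal M$. The sketch has $O(\delta^{-4}\log n)$ bits. As before, we store one set for each sketch. It therefore suffices to find an $O(\delta)$-optimal set in time $n^{O(t)}$, given estimates $\hat a_{i,\mu}$ within $\delta$ of $u^\top h_i^\ell(\mu)$.

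**Scores.** For $\mu\in\mathcal M$ put $c_i=f_i(\hat a_{i,\mu})$ and

$$\mathrm{sc}_\mu(x)=c^\top x-C\Lambda\,\Delta_\mu(x/\|x\|_1).$$

By Lemma 6, every non-empty feasible $S$ satisfies

$$F(S)-\delta\Lambda-2C\Lambda\Delta_\mu(\mu_S)\le\mathrm{sc}_\mu(S)\le F(S)+\delta\Lambda.\tag{4}$$

**Candidates.** We include the empty set with score zero, and every other feasible $S$ of size at most $t$, scored with $\mu=\mu_S$.

In addition, for each $\mu\in\mathcal M$ and each integer $s$ with $t<s\le k$, we maximize the concave function $\mathrm{sc}_\mu$ over $\{x\in[0,1]^n:\sum_jx_j=s\}$, to within $\delta\Lambda$. We round the solution $x$ by a simpler form of the walk in Lemma 4, with columns $\psi_j(\mu)$. Each step uses any four fractional coordinates and imposes only

$$\textstyle\sum_jh_j=c^\top h=g^\top\Psi h=0.$$

Then $\|g\|^2$ rises by at most $4\theta^2$, while $U$, initially at most $s$, falls by at least $\theta^2$. After rounding the at most three remaining coordinates as before, we have a set $S$ with $|S|=s$, $c(S)\ge c^\top x$ and $\|g\|\le2\sqrt s+3\le5\sqrt s$. Hence

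$$\mathrm{sc}_\mu(S)\ge\mathrm{sc}_\mu(x)-5C\Lambda/\sqrt s\ge\mathrm{sc}_\mu(x)-5C\delta\Lambda.$$

We add $S$ as a candidate with score $\mathrm{sc}_\mu(S)$. The output is the candidate of highest score.

**Performance.** Let $S^*$ be optimal. If $|S^*|\le t$, it is a candidate with score at least $\mathrm{OPT}-\delta\Lambda$.

Otherwise put $\nu=\mu_{S^*}$. The empirical distribution $\mu$ of $t$ independent samples from $\nu$ satisfies $\mathbb E\,\Delta_\nu(\mu)^2\le1/t$. So some $\mu\in\mathcal M$ has $\Delta_\nu(\mu)\le\delta$, and then $\Delta_\mu(\nu)\le C\delta$ by Lemma 6. By (4),

$$\mathrm{sc}_\mu(S^*)\ge\mathrm{OPT}-(1+2C^2)\delta\Lambda.$$

The candidate for this $\mu$ and $s=|S^*|$ therefore has score at least $\mathrm{OPT}-O(\delta\Lambda)$. By the right-hand inequality of (4), the output is $O(\delta)$-optimal. ∎
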